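\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\sty}{$\text{STyLuS}^{*}$}
\newcommand{\Cost}{\texttt{Cost}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}_T}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{STyLuS* with Non-Degenerate Sampling: A One-Pass Proof of Completeness, Optimality, and Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence guarantees of \sty{}, the sampling-based algorithm of Kantaros and Zavlanos for multi-robot planning under linear temporal logic tasks. We assume, as their analysis does implicitly, that the bias parameters stay away from $0$ and $1$ and that the sampler does not abort at a node that has a successor. Under these conditions, probabilistic completeness, asymptotic optimality, and exponential convergence to a feasible path and to a path of optimal cost all follow from one inequality. The proof has two steps. First, sampling the states of a path once, in order, already gives a tree path to its endpoint that is at least as cheap. Second, a one-line expectation bound controls how long this takes. No separate analysis of the rewiring phase and no independence between iterations are needed. The resulting bound for optimal paths is the same as the bound for feasible paths, and it implies both of the original bounds.
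\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ptimal} planning for a robot team under a Linear Temporal Logic (LTL) task can be reduced to graph search in the product of the robots' transition systems with a B\"uchi automaton \cite{baier,ulusoy}. This product is exponentially large in the number of robots. To avoid building it, Kantaros and Zavlanos \cite{kz} explore it with random trees, using extension and rewiring steps in the style of $\text{RRT}^*$ \cite{karaman}. Their algorithm \sty{} \cite{stylus} also steers the samples towards accepting states, which lets it handle far larger teams.

Three guarantees are stated for \sty{}, each with its own argument. Completeness and asymptotic optimality \cite[Thm.~4.3]{stylus} are inherited from the analysis in \cite{kz}. The exponential rate for feasible paths \cite[Thm.~4.4]{stylus} comes from a Chernoff bound for indicators that are treated as independent, although their success probabilities depend on the random tree. The rate for optimal paths \cite[Thm.~4.7]{stylus} takes two passes along a path with $K$ states: one inserts the states, and the other samples them again to rewire them. The second pass uses $K-1$ further Chernoff bounds and a result of \cite{kz} on states being sampled infinitely often.

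In this paper, we show that one pass is enough, and we derive all three guarantees from it. The reason is that a state which has been processed protects \emph{all} of its successors from being too expensive. Those already in the tree are corrected by rewiring, and those that arrive later are attached to their best available parent. Hence it does not matter in which order the states entered the tree. What remains is to bound the time until a fixed word appears as a subsequence of the samples. If each next letter has conditional probability at least $\alpha_m$ at iteration $m$, the failure probability after $n$ iterations is at most $2^{K-2}e^{-(\alpha_1+\dots+\alpha_n)/2}$.

To apply this bound to \sty{}, we assume that the bias parameters are bounded away from $0$ and $1$, and that a sample is drawn whenever the selected node has a successor. The proofs in \cite{stylus} use both properties. The pseudocode printed there can violate the second, and then completeness itself fails. Also, when several paths tie for the optimum, we guarantee one of them rather than a prescribed one, since the latter is impossible. We give an example for each of these two points.

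The general tools that we use are known. Tracking a random tree along a reference path goes back at least to LaValle and Kuffner \cite{lavalle}. Kleinbort et al.\ \cite{kleinbort} use this idea, with a binomial tail, to obtain an exponential rate for RRT; costs play no role there. Closest to our setting is the analysis of $\text{dRRT}^*$ \cite{dobson,shome}, which proves convergence to an optimal path in a finite product graph through an absorbing Markov chain. That planner can give a resampled node a better parent. \sty{} only offers a resampled node as a parent to others, so the argument does not carry over directly. Our deterministic step is a form of the path-relaxation property behind the Bellman--Ford algorithm \cite[Lemma~24.15]{clrs}. Our probabilistic step is the exponential-moment method for dependent events, as in Freedman \cite{freedman}. The contribution here is the invariant that lets these ideas apply to \sty{} in a single pass. Both steps are proved in full.

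Sections \ref{sec:problem} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:analysis} contains the proof, and Section \ref{sec:examples} the two examples.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{stylus}. Each of $N$ robots moves on a finite directed graph with nonnegative edge weights, from a given initial state.

\begin{definition}[PTS]
The \emph{Product Transition System} (PTS) has as its state set $\Q_{\text{PTS}}$ all tuples $x=(x_1,\dots,x_N)$ of robot states. There is a transition $x\to x'$ if $x_i\to x_i'$ is an edge for every robot $i$, and its weight is the sum of the weights of these edges. The initial state is denoted by $x^0$, and the set of atomic propositions true at $x$ by $L(x)$.
\end{definition}

The task is an LTL formula $\phi$, represented by a Nondeterministic B\"uchi Automaton (NBA) with finite state set $\Q_B$ \cite{baier}.

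\begin{definition}[PBA]
The \emph{Product B\"uchi Automaton} (PBA) has state set $\Q_P=\Q_{\text{PTS}}\times\Q_B$. There is a transition $(x,b)\to(x',b')$ if $x\to x'$ and the NBA can move from $b$ to $b'$ on reading $L(x)$. Its weight, denoted by $w$, is that of $x\to x'$. A state $(x,b)$ is \emph{initial} if $x=x^0$ and $b$ is initial, and \emph{accepting} if $b$ is accepting.
\end{definition}

The cost $\hat J(\texttt{p})$ of a finite path $\texttt{p}$ is the sum of its weights. A \emph{plan} consists of a path $\texttt{p}^{\text{pre}}$ from an initial state to an accepting state $f$, called the prefix, and a cycle $\texttt{p}^{\text{suf}}$ from $f$ to $f$ with at least one transition, called the suffix. Robots that execute the prefix and then repeat the suffix forever satisfy $\phi$.

\begin{problem}\label{pr:main}
Given $\beta\in[0,1]$, find a plan that minimizes
\begin{equation}
J=\beta\hat J(\texttt{p}^{\text{pre}})+(1-\beta)\hat J(\texttt{p}^{\text{suf}}).
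\end{equation}
\end{problem}

If a plan exists, then so does an optimal one. Indeed, deleting detours never increases the cost, and there are finitely many simple paths and cycles.

\section{Sampling-based Optimal Control Synthesis}\label{sec:alg}
This section describes \sty{} \cite{stylus}, including the extension and rewiring steps that it takes from \cite{kz}.

\subsection{Construction of Trees}\label{sec:tree}
The node set $\V\subseteq\Q_P$ of a tree initially contains only the root. For $v\in\V$, $\Cost(v)$ is the cost of the tree path from the root to $v$. Iteration $n$ draws a sample $s_n\in\Q_{\text{PTS}}$, or does nothing if the sampler returns none. For each $b\in\Q_B$ in turn, the state $v=(s_n,b)$ is then \emph{processed} by the following two steps.

\emph{Extend:} If $v\notin\V$ and $v$ has a predecessor in $\V$, then $v$ is added to the tree. Its parent is a predecessor $u\in\V$ that minimizes $\Cost(u)+w(u,v)$.

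\emph{Rewire:} If $v$ is now in $\V$, then it becomes the parent of each successor $z\in\V$ with $\Cost(z)>\Cost(v)+w(v,z)$. The costs of $z$ and of its descendants are updated.

Since weights are nonnegative, such a state $z$ is neither $v$ nor an ancestor of $v$, so rewiring preserves the tree structure. Nodes are never removed, and their costs never increase.

\subsection{Sampling}
A \emph{biased draw} with parameter $p$ from a finite set $A$ is defined by a preferred subset $A'\subseteq A$. With probability $p$ it is uniform on $A'$, and otherwise it is uniform on $A\setminus A'$. If one of these two sets is empty, it is uniform on $A$.

At iteration $n$, a node $(y,b)\in\V$ is selected by a biased draw with parameter $p_{\text{rand}}^n$. Preferred moves are then chosen for the robots. Given these, each robot $i$ independently selects a successor of $y_i$ by a biased draw with parameter $p_{\text{new}}^n$. The selected successors form $s_n$. Any of these draws may be replaced by a uniform one.

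In \cite{stylus}, the preferred nodes and moves are computed from shortest paths in the NBA and in the robots' graphs. Our analysis allows any rule, including a random or history-dependent one, subject to the following assumption.

\begin{assumption}[Non-Degenerate Sampling]\label{as:sample}
(i) There is $\eta>0$ such that $p_{\text{rand}}^n,p_{\text{new}}^n\in[\eta,1-\eta]$ for all $n$. (ii) A sample is drawn whenever the selected node has a successor in the PBA.
\end{assumption}

Part (i) is used in the appendix of \cite{stylus}, where $\min(p,1-p)$ is bounded from below. Part (ii) underlies the formula in \cite{stylus} for the probability of adding a state. It can be ensured by letting the robots draw uniformly when the steering rule offers no direction; see also Section \ref{sec:abort}.

\subsection{Construction of Plans}
A prefix tree is grown for $n^{\text{pre}}$ iterations from each initial state. Initial states at which no plan can start may be skipped. For each accepting node $f$ of a prefix tree, the tree path to $f$ is a candidate prefix.

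If $f$ has a self-loop of weight zero, this loop is its suffix. Otherwise, a new tree rooted at $f$ is grown for $n^{\text{suf}}$ iterations. Each node $u$ of this tree with $u\to f$ closes a cycle of cost $\Cost(u)+w(u,f)$, and the cheapest such cycle, if there is one, is the suffix of $f$. Among the resulting plans, one with the least value of $J$ is returned.

\section{Convergence Analysis}\label{sec:analysis}
Section \ref{sec:compl} isolates the two properties of the algorithm that we need and states the guarantee for complete plans. Section \ref{sec:rate} proves the inequality from which all the guarantees follow.

Throughout, we consider one tree, prefix or suffix, and a path in the PBA
\begin{equation}\label{eq:path}
\texttt{p}=q^1,q^2,\dots,q^K,\qquad q^k=(x^k,b^k),
\end{equation}
whose first state $q^1$ is the root. We write $\Hist_n$ for the history of the algorithm up to the end of iteration $n$ of this tree.

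\subsection{Completeness and Optimality}\label{sec:compl}
The first property is that every move out of the tree has a fixed positive chance of being sampled. Let $\Delta$ be the largest number of successors of a PTS state, and set
\begin{equation}
\varepsilon=\frac{\eta^{N+1}}{|\Q_P|\,\Delta}.
\end{equation}

\begin{prop}[Sampling Probability]\label{prop:sample}
Let Assumption \ref{as:sample} hold. If $u$ is in the tree after iteration $n-1$ and $u\to(x,b)$, then $\Prb(s_n=x\mid\Hist_{n-1})\geq\varepsilon$.
\end{prop}

This routine estimate is proved in the Appendix. The second property is deterministic, and it is the key step.

\begin{prop}[One Pass Suffices]\label{prop:pass}
Suppose that $x^2,\dots,x^K$ is a subsequence of $s_1,\dots,s_n$, not necessarily a consecutive one. Then, after iteration $n$, the tree contains $q^K$ and $\Cost(q^K)\leq\hat J(\texttt{p})$.
\end{prop}

\begin{IEEEproof}
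Call a node $u\in\V$ \emph{settled at level $c$} if $\Cost(u)\leq c$ and
\begin{equation*}
\Cost(v)\leq c+w(u,v)\quad\text{for all } v\in\V \text{ with } u\to v.
\end{equation*}
Once this holds, it holds forever: costs never increase, and a successor of $u$ that is inserted later gets a parent at least as good as $u$. Before the first iteration, the root is settled at level $0$.

Suppose that $u$ is settled at level $c$ and that a successor $v$ of $u$ is processed. After Extend, $v$ is in the tree, because $u$ is available as a parent. Since $u$ is settled, $\Cost(v)\leq c+w(u,v)$. After Rewire, every successor $z\in\V$ of $v$ satisfies $\Cost(z)\leq\Cost(v)+w(v,z)$. Thus $v$ is settled at level $c+w(u,v)$.

Whenever $x^k$ is sampled, $q^k$ is processed. Applying the previous paragraph to $q^2,\dots,q^K$ in turn shows that $q^K$ becomes settled at level $\hat J(\texttt{p})$.
\end{IEEEproof}

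These two properties give the following quantitative form of \cite[Thm.~4.3]{stylus}. It is proved right after Theorem \ref{thm:rate}.

\begin{theorem}[Completeness and Optimality]\label{thm:main}
Let Assumption \ref{as:sample} hold, and suppose that Problem \ref{pr:main} has a solution. Fix an optimal plan, with $K_{\text{pre}}$ states in its prefix and $K_{\text{suf}}$ transitions in its suffix. Then \sty{} returns an optimal plan with probability at least
\begin{equation}\label{eq:plan}
1-2^{K_{\text{pre}}-2}e^{-\varepsilon n^{\text{pre}}/2}-2^{K_{\text{suf}}-2}e^{-\varepsilon n^{\text{suf}}/2}.
\end{equation}
In particular, it is probabilistically complete and asymptotically optimal. If $n^{\text{pre}}$ and $n^{\text{suf}}$ are increased by continuing the same runs, then almost surely the output is optimal for all large enough $n^{\text{pre}}$ and $n^{\text{suf}}$.
\end{theorem}

\subsection{Rate of Convergence}\label{sec:rate}
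Let $F_n$ be the event that, after iteration $n$, either $q^K\notin\V$ or $\Cost(q^K)>\hat J(\texttt{p})$.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let the tree be built as in Section \ref{sec:tree}, with any sampler. Let $\alpha_1,\alpha_2,\ldots\in[0,1]$ be numbers such that
\begin{equation}\label{eq:alpha}
\Prb(s_n=x^{k+1}\mid\Hist_{n-1})\geq\alpha_n
\end{equation}
whenever $k<K$ and $q^k$ is in the tree after iteration $n-1$. Then, for every $n$,
\begin{equation}\label{eq:rate}
\Prb(F_n)\leq 2^{K-2}\,e^{-\frac12\sum_{m=1}^{n}\alpha_m}.
\end{equation}
For \sty{} under Assumption \ref{as:sample}, one may take $\alpha_n=\varepsilon$.
\end{theorem}

\begin{IEEEproof}
We count how far the samples have advanced along $\texttt{p}$, and we follow a potential that is halved at each advance.

Set $k_0=1$. If $k_{n-1}=k<K$, let $k_n=k+1$ when $s_n=x^{k+1}$, and $k_n=k$ otherwise. If $k_{n-1}\geq K$, let $k_n=k_{n-1}+1$. Denote by $a_n$ the conditional probability, given $\Hist_{n-1}$, that the counter advances at iteration $n$.

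If $k_{n-1}=k<K$, then $q^k$ is already in the tree, by Proposition \ref{prop:pass} applied to $q^1,\dots,q^k$. So \eqref{eq:alpha} gives $a_n\geq\alpha_n$. If $k_{n-1}\geq K$, then $a_n=1\geq\alpha_n$. Moreover,
\begin{equation}\label{eq:drift}
\E[2^{-k_n}\mid\Hist_{n-1}]=2^{-k_{n-1}}\Big(1-\frac{a_n}{2}\Big)\leq 2^{-k_{n-1}}e^{-a_n/2}.
\end{equation}
Using $a_n\geq\alpha_n$, taking expectations, and iterating, we obtain
\begin{equation*}
\E[2^{-k_n}]\leq\tfrac12\,e^{-\frac12\sum_{m=1}^{n}\alpha_m}.
\end{equation*}
On $F_n$ we have $k_n\leq K-1$, again by Proposition \ref{prop:pass}. Hence $2^{1-K}\Prb(F_n)\leq\E[2^{-k_n}]$, which gives \eqref{eq:rate}. The last claim is Proposition \ref{prop:sample}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $f$ be the accepting state of the fixed plan. Apply Theorem \ref{thm:rate} to its prefix. Except with probability at most $2^{K_{\text{pre}}-2}e^{-\varepsilon n^{\text{pre}}/2}$, the algorithm finds a prefix that ends at $f$ and is at least as cheap.

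Condition on this event. If $f$ has a self-loop of weight zero, the algorithm uses it, and no suffix is cheaper. Otherwise, apply Theorem \ref{thm:rate} to the fixed suffix without its last transition $u\to f$. This is a path with $K_{\text{suf}}$ states from $f$ to $u$. Except with probability at most $2^{K_{\text{suf}}-2}e^{-\varepsilon n^{\text{suf}}/2}$, the node $u$ closes a cycle at least as cheap as the fixed suffix.

If both searches succeed, some candidate plan is optimal, and hence so is the returned plan. This proves \eqref{eq:plan}. Finally, in each of the two trees the events $F_n$ decrease with $n$ and their probabilities tend to $0$. So, almost surely, only finitely many of them occur.
\end{IEEEproof}

It remains to recover the rate bounds in the form given in \cite[Thms.~4.4 and 4.7]{stylus}. Let $\Pi_{\text{suc}}$ be the probability that the tree contains $q^K$ after $n_{\max}$ iterations. Let $\Pi_{\text{opt}}$ be the probability that it then contains a least-cost path from the root to $q^K$. When that path is unique, $\Pi_{\text{opt}}$ is the probability of finding that very path.

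\begin{cor}[Feasible and Optimal Paths]\label{cor:forms}
Let $\alpha_n\in(0,1]$ satisfy \eqref{eq:alpha}, for instance $\alpha_n=\varepsilon$ under Assumption \ref{as:sample}. Then, for every $n_{\max}$,
\begin{equation}\label{eq:suc}
\Pi_{\text{suc}}\geq1-e^{K-\frac12\sum_{n=1}^{n_{\max}}\alpha_n}.
\end{equation}
If $\texttt{p}$ is a least-cost path to $q^K$, then $\Pi_{\text{opt}}$ obeys the same bound. In that case, for every $\bar n\leq n_{\max}-K$, there are $\gamma_n(q^k)\in(0,1]$ and iterations $n_k$ such that
\begin{align}\label{eq:opt}
\Pi_{\text{opt}}\geq{}&\Big(1-e^{K-\frac12\sum_{n=1}^{\bar n}\alpha_n}\Big)\nonumber\\
&\times\prod_{k=1}^{K-1}\Big(1-e^{1-\frac12\sum_{n=n_{k-1}}^{n_{\max}}\gamma_n(q^k)}\Big).
\end{align}
In fact, \eqref{eq:opt} holds for every choice of $\gamma_n(q^k)$ and $n_k$ that makes the last $K-1$ factors nonnegative.
\end{cor}

\begin{IEEEproof}
The first two claims follow from \eqref{eq:rate} and $2^{K-2}\leq e^K$. If the last $K-1$ factors in \eqref{eq:opt} are nonnegative, their product lies in $[0,1]$. The right side is then at most the larger of $0$ and the first factor, and both are at most $\Pi_{\text{opt}}$. One such choice is $\gamma_n(q^k)=1$ and $n_k=\bar n+k$, because each sum over $\gamma_n(q^k)$ then has at least three terms.
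\end{IEEEproof}

Thus the $K-1$ factors that account for the second pass in \cite{stylus} can be dropped, and $\bar n$ can be replaced by $n_{\max}$.\footnote{Inequality \eqref{eq:suc} is the one reached at the end of the proof of \cite[Thm.~4.4]{stylus}. In the statement of that theorem, the sum carries an extra factor $n_{\max}$. That version also follows, with parameters $\varepsilon2^{-n}$, since $n_{\max}\sum_{n\geq1}\varepsilon2^{-n}=\varepsilon n_{\max}$.} Note also that the proof of Proposition \ref{prop:pass} uses only Extend to put $q^K$ in the tree. So \eqref{eq:suc} remains valid for $\Pi_{\text{suc}}$ when rewiring is switched off.

\begin{rem}[History-Dependent Parameters]
The constant $\varepsilon$ is a worst case and does not show the benefit of a good bias. In \cite{stylus}, this benefit is expressed through sampling probabilities that depend on the current tree and are therefore random. Our proof covers such parameters too. By \eqref{eq:drift}, the expectation of $2^{-k_n}e^{(a_1+\dots+a_n)/2}$ does not increase with $n$, so it is at most $1/2$. Markov's inequality gives, for every $t\geq0$,
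\begin{equation*}
\Prb\big(k_n<K \text{ and } a_1+\dots+a_n\geq t\big)\leq2^{K-2}e^{-t/2}.
\end{equation*}
Since $F_n$ implies $k_n<K$, this bounds failure in terms of the probabilities that actually occur during the run. The calculation uses only that the counter starts at $1$ and grows by $0$ or $1$ per iteration. It therefore applies, with $K+1$ in place of $K$, to the counter $1+Y_1+\dots+Y_n$ formed from the indicators in the proof of \cite[Thm.~4.4]{stylus}.
\end{rem}

\section{Examples}\label{sec:examples}
Two single-robot instances show why the qualifications made in the Introduction are needed.

\subsection{A sampler that aborts}\label{sec:abort}
Let the robot have one state, with a self-loop, at which a proposition $\pi$ is true, and let $\phi$ be ``eventually $\pi$''. The usual NBA has an initial state $b_0$ and an accepting state $b_F$, each with an unconditional self-loop, and a transition from $b_0$ to $b_F$ on $\pi$. A plan clearly exists.

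Algorithm 3 of \cite{stylus} lists the NBA states that are reachable in one step from the selected node and keeps those closest to $b_F$. It draws a sample only if one of them has a successor that is closer still. From the root, both NBA states are reachable in one step, so no closer state exists. Read literally, the algorithm never draws a sample and returns no plan. Hence Assumption \ref{as:sample}(ii) cannot simply be omitted.

\subsection{Ties between optimal paths}
Let the robot start at state $0$ and have the unit-weight edges $0\to1$, $0\to2$, $1\to3$, $2\to3$, and $3\to3$. Let the NBA have a single state and accept every word. Both $0,1,3$ and $0,2,3$ are optimal prefixes.

Under Assumption \ref{as:sample}, the first two samples are $2$ and $3$ with probability at least $\varepsilon^2$. In that case $2$ remains the parent of $3$ forever, because rewiring requires a strict improvement. So the probability that the tree contains the particular path $0,1,3$ does not tend to $1$.

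In this instance the root can never be sampled, since it has no predecessor. The second pass in \cite{stylus} begins by sampling the root, whereas Proposition \ref{prop:pass} does not need to.

\section{Conclusion}
Under non-degenerate sampling, we derived the completeness, asymptotic optimality, and exponential convergence of \sty{} from one invariant and one expectation bound. A single ordered pass along a path secures both its endpoint and its cost. For this reason, the same bound governs convergence to feasible paths and to paths of optimal cost.

\appendix[Proof of Proposition \ref{prop:sample}]
A biased or uniform draw from a set $A$ gives each element probability $p/|A'|$, $(1-p)/|A\setminus A'|$, or $1/|A|$. By Assumption \ref{as:sample}(i), each of these is at least $\eta/|A|$. So, given $\Hist_{n-1}$, the node $u=(y,b')$ is selected with probability at least $\eta/|\Q_P|$.

Since $u$ has a successor, a sample is then drawn, by Assumption \ref{as:sample}(ii). Let $d_i$ be the number of successors of $y_i$, so that $d_1\cdots d_N\leq\Delta$. Whichever moves are preferred, robot $i$ selects $x_i$ with probability at least $\eta/d_i$, independently of the other robots. Thus, once $u$ is selected, $s_n=x$ with probability at least $\eta^N/\Delta$. The product of the two bounds is $\varepsilon$.

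\end{document}
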